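\documentclass[11pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\F}{{\mathbb F}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\conj}[1]{\overline{#1}}
\newcommand{\floor}[1]{\lfloor{#1}\rfloor}
\newcommand{\ev}[1]{\langle{#1}\rangle}
\newcommand{\eo}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{openproblem}[theorem]{Open Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Square ice and identical autocorrelation functions]{Square ice and binary sequences with identical autocorrelation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A binary sequence is equivocal if its aperiodic autocorrelation function does not determine it up to negation and reversal.
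Katz, Rahman, and Ward found such sequences to be rare at lengths up to $44$, and gave a product construction for longer ones.
We give a different construction, which obtains equivocal sequences from Eulerian orientations of a graph.
It shows that for every fixed $c<(4/3)^{3/4}=1.2408\ldots$, almost all lengths $\ell$ have more than $c^\ell$ equivocal sequences, with at most $X/(\log X)^{1-o(1)}$ exceptional lengths up to $X$.
The constant is the square root of Lieb's constant for square ice.
This improves on the growth rate of the product construction at almost all lengths not divisible by $3$.
At almost all lengths coprime to $6$, products form an exponentially small fraction of the equivocal sequences.
In the other direction, if $p$ is an odd prime and $2$ is a primitive root modulo $p^2$, then every equivocal sequence of length $p^2$ is a product, and we count these sequences exactly.
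\end{abstract}

\maketitle

\section{Introduction}

A measurement of the magnitude of a signal's Fourier transform carries the same information as the signal's autocorrelation.
How much of the signal can be recovered from it is an old question in crystallography and optics.
The question also arises for the binary sequences of radar and communications, which are chosen for their autocorrelation.
This paper is about how many binary sequences cannot be recovered.

We use the terminology of Katz, Rahman, and Ward \cite{KRW}.
A {\it binary sequence of length $\ell$} is a polynomial $f(z)=\sum_{j=0}^{\ell-1} f_j z^j$ with every $f_j \in \{1,-1\}$.
For a rational function $f$ with real coefficients we write $\conj{f}(z)=f(z^{-1})$.
The {\it reverse} of a polynomial $f$ with $f(0)\not=0$ is $f^*=z^{\deg f}\conj{f}$.
The {\it autocorrelation function} of $f$ is $f\conj{f}$, whose coefficient of $z^s$ is $\sum_j f_{j+s}f_j$.
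Binary sequences $f$ and $g$ are {\it equicorrelational} if $f\conj{f}=g\conj{g}$, and {\it trivially} so if $g \in \{\pm f,\pm f^*\}$.
A binary sequence is {\it equivocal} if it is nontrivially equicorrelational to another one.
Let $N_\ell$ be the number of equivocal sequences among the $2^\ell$ binary sequences of length $\ell$.

Equicorrelational sequences are related by reversing a factor; see Rosenblatt and Seymour \cite{RS} and \cite[Theorem 1.1]{KRW}.
The difficulty is to find sequences that factor suitably and have their terms in the alphabet.
Katz, Rahman, and Ward found all equivocal sequences of lengths up to $44$ by computer, and asked whether $N_\ell/2^\ell$ tends to $0$ \cite[Open Problem 1.8]{KRW}.
For the alphabet $\{0,1\}$, Kogler \cite[Theorem 1.3]{Kogler} has recently proved that the corresponding fraction is exponentially small.

Our concern is with lower bounds.
The best general ones that we know of in the literature come from the product construction of \cite[Proposition 5.5]{KRW}.
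Call a binary sequence of length $\ell$ {\it decomposable} if it equals $A(z^m)B(z)$, where $1<m<\ell$ and $A$ and $B$ are binary sequences of lengths $\ell/m$ and $m$.
If $A^*\not=\pm A$ and $B^*\not=\pm B$, then this sequence is nontrivially equicorrelational to $A(z^m)B^*(z)$.
So each divisor $m$ of $\ell$ with $3 \leq m \leq \ell/3$ supplies on the order of $2^{m+\ell/m}$ equivocal sequences.
(A factor of length $2$ only passes on an ambiguity already present in the other factor.)
The resulting growth rate per term is $2^{1/3}=1.2599\ldots$ when $3 \mid \ell$.
It is at most $2^{1/4}=1.1892\ldots$ otherwise, and it tends to $1$ as the least prime factor of $\ell$ grows.

Our main result is that small divisors are not needed.
Throughout the paper,
\[
\Lambda=(4/3)^{3/4}=1.2408\ldots.
\]

\begin{theorem}\label{Main}
Let $1<c<\Lambda$ and $\eta>0$.
The number of positive integers $\ell \leq X$ with $N_\ell \leq c^\ell$ is $O_{c,\eta}\bigl(X/(\log X)^{1-\eta}\bigr)$.
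In particular, $N_\ell>1.24^\ell$ for all $\ell$ outside a set of density zero.
\end{theorem}

\begin{remark}
For multiples of $3$ the product construction gives a better bound, so the gain is at the other lengths.
Some exceptions are unavoidable.
It is well known that if $2$ is a primitive root modulo a prime $p$, then every binary sequence of length $p$ is irreducible modulo $2$, and so $N_p=0$.
Under the generalized Riemann hypothesis these primes have positive relative density \cite{Hooley}, in which case the exponent $1-\eta$ cannot be replaced by any number greater than $1$.
\end{remark}

Theorem \ref{Main} comes from a construction that uses two divisors of $\ell$ at once, and whose yield is governed by their ratio.
Let $\ev{x}$ be the distance from a real number $x$ to the nearest even integer.

\begin{theorem}\label{Pair}
Let $a$ and $b$ be coprime odd integers with $1<a<b$, and let $\ell$ be a positive multiple of $ab$.
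\begin{enumerate}[label=(\roman*)]
\item\label{Pair-explicit} If $\theta=(1-a/b)(1-\ev{b/a})$, then
\[
N_\ell \geq \frac{1}{2}\left(\frac{3}{2}\right)^{\theta\ell/2-a-b}-2^{a+b}.
\]
\item\label{Pair-ice} For each $c$ with $1<c<\Lambda$ there is a $\delta_0>0$, depending only on $c$, such that $N_\ell>c^\ell$ whenever $a/b+\ev{b/a}\leq\delta_0$.
\end{enumerate}
\end{theorem}

The idea is to regard $z^a$ and $z^b$ as horizontal and vertical steps, so that position $j$ of a sequence becomes a square with corners $j$, $j+a$, $j+b$, and $j+a+b$.
We draw one diagonal in each square, chosen by the parity of $\floor{j/a}+\floor{j/b}$.
Every Eulerian orientation of the resulting graph encodes a pair of equicorrelational binary sequences.
When $b/a$ is large and close to an even integer, the diagonals nearly always alternate, and they form large pieces of the square lattice.
Eulerian orientations of that lattice are the states of square ice, which Lieb \cite{Lieb} showed to have growth rate $\Lambda^2$ per vertex, or $\Lambda$ per edge.

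In \cite[Remark 5.7]{KRW} it is asked how much nontrivial equicorrelationality is inherited from shorter lengths through the product construction.
Every sequence that arises in that way is decomposable, so the next result shows that at typical lengths coprime to $6$ very little is inherited.

\begin{corollary}\label{Products}
For all $\ell$ coprime to $6$ outside a set of density zero, the fraction of equivocal sequences of length $\ell$ that are decomposable is less than $0.93^\ell$.
Moreover, there is an infinite set of lengths $\ell$, each a product of two primes, along which $N_\ell\geq\Lambda^{(1-o(1))\ell}$ and only $2^{o(\ell)}$ sequences are decomposable.
\end{corollary}

Our construction needs two coprime divisors.
The last theorem shows that at certain prime powers no construction can do as well, and that at certain prime squares the product construction cannot be improved at all.

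\begin{theorem}\label{Powers}
Let $p$ be an odd prime such that $2$ is a primitive root modulo $p^2$, and let $\ell=p^k$ with $k\geq 2$.
Then $N_\ell\leq 2^{3\ell/p+1}$.
If $k=2$, then every equivocal sequence of length $\ell$ is decomposable, and
\[
N_{p^2}=\tfrac{1}{2}\bigl(2^p-2^{(p+1)/2}\bigr)^2.
\]
\end{theorem}

\begin{remark}
The formula gives $N_9=8$ and $N_{25}=288$.
These agree with the $1$ and $36$ classes, of eight sequences each, in \cite[Table 1]{KRW}.
With $p=11$ we obtain $N_\ell\leq 2\cdot 1.21^\ell$ for $\ell=11^k$.
Thus for $c=1.24$ the exceptional set in Theorem \ref{Main} contains integers with arbitrarily many divisors.
\end{remark}

We do not prove an upper bound that matches Theorem \ref{Main}, which leaves the following question.

\begin{openproblem}
Is $N_\ell\leq\Lambda^{(1+o(1))\ell}$ as $\ell$ tends to infinity through integers not divisible by $3$?
\end{openproblem}

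Section \ref{Prelim} collects facts about equicorrelationality, Eulerian orientations, and primes.
Section \ref{Build} presents the construction.
Theorem \ref{Pair} is proved in Section \ref{Count}, Theorem \ref{Main} and Corollary \ref{Products} in Section \ref{Sieve}, and Theorem \ref{Powers} in Section \ref{Rigid}.

\section{Preliminaries}\label{Prelim}

We write $J_m=1+z+\cdots+z^{m-1}$ and let $\Phi_m$ be the $m$th cyclotomic polynomial.
Every binary sequence of length $\ell$ is congruent to $J_\ell$ modulo $2$.

We begin with a linear condition that guarantees equicorrelationality.

\begin{lemma}\label{Split}
Let $R\in\Q(z)$ satisfy $\conj{R}=-R$, and let $U,W\in\Z[z]$ satisfy $W=RU$.
Then $U+W$ and $U-W$ have the same autocorrelation function.
\end{lemma}
\begin{proof}
The two autocorrelation functions differ by $2(U\conj{W}+W\conj{U})=2(\conj{R}+R)U\conj{U}=0$.
\end{proof}

The next lemma is the form of the factorization principle of \cite{RS,KRW} that we shall need.

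\begin{lemma}\label{Factor}
If $f$ and $g$ are nontrivially equicorrelational binary sequences, then $f=AB$ and $g=\pm AB^*$ for some $A,B\in\Z[z]$ with $A^*\not=\pm A$ and $B^*\not=\pm B$.
The leading and constant coefficients of $A$ and $B$ are $\pm 1$.
\end{lemma}
\begin{proof}
Let $A$ be a greatest common divisor of $f$ and $g$ in $\Z[z]$, and write $f=AB$ and $g=AC$.
All leading and constant coefficients divide $1$.
Since $f\conj{f}=g\conj{g}$, we have $\deg B=\deg C$ and $BB^*=CC^*$.
As $B$ and $C$ are coprime, $C$ divides $B^*$, and so $C=\pm B^*$.
If $B^*=\pm B$ then $g=\pm f$, and if $A^*=\pm A$ then $g=\pm f^*$.
\end{proof}

All our graphs are finite and simple, and they need not be connected.
An orientation is {\it Eulerian} if the indegree and outdegree agree at every vertex.
Let $\eo(G)$ be the number of Eulerian orientations of $G$, and let $\nu_i=\nu_i(G)$ be the number of vertices of degree $i$.
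Lieb's theorem \cite{Lieb} states that the $m\times m$ toroidal grid $H_m$ satisfies
\begin{equation}\label{Ice}
\eo(H_m)^{1/m^2}\longrightarrow (4/3)^{3/2}=\Lambda^2
\end{equation}
as $m\to\infty$.
We use it only for even $m$.

Suppose that every degree in $G$ is $0$, $2$, or $4$.
A {\it transition system} $\pi$ is a choice, at each vertex, of a partition of the incident edges into pairs.
There are three choices at a vertex of degree $4$ and one at any other vertex.
Following the pairs divides the edges of $G$ into closed trails, and we let $\lambda(\pi)$ be the number of these.
The following identity is classical; see \cite{LV}.

\begin{lemma}\label{Transition}
If every degree in $G$ is $0$, $2$, or $4$, then $\eo(G)=2^{-\nu_4}\sum_\pi 2^{\lambda(\pi)}$.
\end{lemma}
\begin{proof}
Call an orientation and a transition system compatible if each pair of edges at each vertex has one incoming and one outgoing member.
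A transition system $\pi$ is compatible with $2^{\lambda(\pi)}$ orientations, since each trail can be directed in two ways.
An orientation is compatible with $2^{\nu_4}$ transition systems if it is Eulerian, and with none otherwise.
\end{proof}

This lets us transfer \eqref{Ice} to graphs that contain pieces of the square lattice.
Bencs, Borb\'enyi, and Csikv\'ari \cite{BBC} have shown in much greater generality that the growth rate of $\eo$ depends only on local structure, but the explicit inequality that we need has a short direct proof.
Its case $k=0$ is the Pauling--Schrijver bound \cite{Schrijver}.

\begin{lemma}\label{Patches}
Let $n\geq 2$ and $k\geq 0$, and suppose that every degree in $G$ is $0$, $2$, or $4$.
Suppose that $G$ has $k$ vertex-disjoint subgraphs isomorphic to the $n\times n$ grid, all of whose vertices have degree $4$ in $G$.
Then
\[
\eo(G)\geq\bigl(\Lambda^{2n^2}4^{-n}\bigr)^k\,(3/2)^{\nu_4-kn^2}.
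\]
\end{lemma}
\begin{proof}
Attach $4n$ pendant edges to the $n\times n$ grid so that its $n^2$ vertices all have degree $4$.
For a choice $\pi$ of pairings at these vertices, let $\lambda^\circ(\pi)$ be the number of closed trails that it forms from edges of the grid alone.
Set $Y=2^{-n^2}\sum_\pi 2^{\lambda^\circ(\pi)}$.

A transition system of $G$ consists of independent choices on the $k$ grids and at the other $\nu_4-kn^2$ vertices of degree $4$.
Its number of trails is at least the sum of the $k$ values of $\lambda^\circ$.
So Lemma \ref{Transition} gives $\eo(G)\geq Y^k(3/2)^{\nu_4-kn^2}$.

To bound $Y$, divide the vertices of $H_{mn}$ into $m^2$ grids of size $n\times n$.
This leaves $2nm^2$ edges outside the grids.
Trails are edge-disjoint, so at most $2nm^2$ of them fail to lie within a single grid.
Lemma \ref{Transition} now gives $\eo(H_{mn})\leq(4^nY)^{m^2}$.
Letting $m\to\infty$ through even values and using \eqref{Ice}, we obtain $4^nY\geq\Lambda^{2n^2}$.
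\end{proof}

Finally, besides Mertens' estimate $\sum_{p\leq x}1/p=\log\log x+O(1)$, we use three standard facts about primes.
\begin{enumerate}[label=(P\arabic*)]
\item\label{HR} For fixed $k$, there are $O_k\bigl(x(\log\log x)^k/\log x\bigr)$ positive integers up to $x$ with at most $k$ distinct prime factors \cite{HR}.
\item\label{BT} For $x>q$, each reduced residue class modulo $q$ contains at most $2x/(\varphi(q)\log(x/q))$ primes up to $x$ \cite{MV73}.
\item\label{Mult} Uniformly in $x\geq 2$ and in the set $\mathcal{P}$ of primes, the number of positive integers up to $x$ with all their prime factors in $\mathcal{P}$ is
\[
O\Biggl(\frac{x}{\log x}\exp\sum_{p\in\mathcal{P},\ p\leq x}\frac{1}{p}\Biggr).
\]
This is \cite[Corollary 2.15]{MV07}, applied to the indicator function of these integers.
\end{enumerate}

\section{Equivocal sequences from Eulerian orientations}\label{Build}

In this section and the next, $a$ and $b$ are coprime odd integers with $1<a<b$, and $\ell$ is a positive multiple of $ab$.
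Set
\[
h(j)=\floor{j/a}+\floor{j/b}.
\]
Let $G$ be the graph with vertices $0,1,\ldots,\ell+a+b-1$ and the following edges $e_0,\ldots,e_{\ell-1}$.
If $h(j)$ is even, then $e_j$ joins $j+a$ to $j+b$ and is called {\it short}.
If $h(j)$ is odd, then $e_j$ joins $j$ to $j+a+b$ and is called {\it long}.
The only possible neighbors of a vertex $v$ are $v\pm(b-a)$ and $v\pm(b+a)$.

\begin{lemma}\label{Even}
Every vertex of $G$ has degree $0$, $2$, or $4$.
\end{lemma}
\begin{proof}
Let $w$ be the sum of $z^j$ over the long edges $e_j$.
Then
\begin{align*}
\sum_v \deg(v)z^v
&=(z^a+z^b)(J_\ell-w)+(1+z^{a+b})w\\
&\equiv(z^a+z^b)J_\ell+(1+z^a)(1+z^b)w \pmod 2.
\end{align*}
Since $a$ and $b$ are odd, $h(j+\ell)-h(j)=\ell/a+\ell/b$ is even.
So in $\F_2[[z]]$ we have
\[
w=(1+z^\ell)\sum_{j\geq 0}h(j)z^j
=\frac{1+z^\ell}{1+z}\left(\frac{z^a}{1+z^a}+\frac{z^b}{1+z^b}\right)
=\frac{(z^a+z^b)J_\ell}{(1+z^a)(1+z^b)}.
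\]
Thus every degree is even, and none exceeds $4$.
\end{proof}

Now we turn orientations into sequences.
Let $\kappa_v=(-1)^{\floor{v/2}}$.

\begin{construction}\label{Encode}
Given an Eulerian orientation of $G$, let $o_j=1$ if $e_j$ points from its smaller end to its larger end, and let $o_j=-1$ otherwise.
Set
\[
U=\sum_{e_j\text{ short}}o_j\kappa_{j+a}z^j
\qquad\text{and}\qquad
W=-\sum_{e_j\text{ long}}o_j\kappa_jz^j.
\]
Then $f=U+W$ and $g=U-W$ are binary sequences of length $\ell$.
\end{construction}

\begin{lemma}\label{Works}
The sequences $f$ and $g$ of Construction \ref{Encode} are equicorrelational.
\end{lemma}
\begin{proof}
Let $t=(-1)^{(a+b)/2}$, and set
\[
S=1-tz^{a+b}\qquad\text{and}\qquad T=z^a+tz^b.
\]
Since $a$ is odd, $(-1)^{(b-a)/2}=-t$.
As $\kappa_{v+2}=-\kappa_v$, it follows that $\kappa_{j+a+b}=t\kappa_j$ and $\kappa_{j+b}=-t\kappa_{j+a}$.
Hence a short edge $e_j$ contributes
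\[
o_j\bigl(\kappa_{j+a}z^{j+a}-\kappa_{j+b}z^{j+b}\bigr)
\]
to $TU-SW$, and a long edge $e_j$ contributes
\[
o_j\bigl(\kappa_jz^j-\kappa_{j+a+b}z^{j+a+b}\bigr).
\]
The coefficient of $z^v$ in $TU-SW$ is therefore $\kappa_v$ times the outdegree minus the indegree of $v$, which is zero.
So $W=(T/S)U$.
Finally, $\conj{S}=-tz^{-a-b}S$ and $\conj{T}=tz^{-a-b}T$, so Lemma \ref{Split} applies with $R=T/S$.
\end{proof}

\begin{remark}
If $(a,b,\ell)=(3,5,15)$, then the edges of $G$ form three disjoint cycles, namely $(3,5,7,15,17,19,11)$, $(4,6,14,12)$, and $(8,10,18,16)$.
One of the eight Eulerian orientations gives
\begin{align*}
f&=(+,+,-,+,+,-,+,-,-,-,-,+,+,+,-),\\
g&=(+,+,-,-,-,-,-,+,+,-,+,-,+,+,-).
\end{align*}
These are nontrivially equicorrelational, and neither is decomposable.
\end{remark}

It remains to bound the number of orientations that give trivial pairs.

\begin{proposition}\label{Nontrivial}
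We have $N_\ell\geq\eo(G)/2-2^{a+b}$.
\end{proposition}
\begin{proof}
The term $f_j$ determines $o_j$, so Construction \ref{Encode} yields $\eo(G)$ distinct sequences $f$.
We never have $g=\pm f$, because $e_0$ is short and $e_a$ is long.
So $f$ is equivocal unless $g=\sigma f^*$ for some sign $\sigma$, that is,
\begin{equation}\label{Mirror}
(-1)^{h(j)}f_j=\sigma f_{\ell-1-j}\qquad\text{for } 0\leq j<\ell.
\end{equation}

Let $M\subseteq\{0,\ldots,\ell-1\}$ be a set of $a+b$ or $a+b+1$ consecutive integers that is invariant under $j\mapsto\ell-1-j$.
If $j$ lies below $M$ and $j'$ lies above it, then $j'-j>a+b$, so $e_j$ and $e_{j'}$ have no common end.
Group our sequences according to their terms in $M$.
The balance condition at any one vertex involves at most one side of $M$, so each group is a Cartesian product $P\times P'$ of a set of lower parts and a set of upper parts.

In \eqref{Mirror}, the terms in $M$ determine $\sigma$, and then the lower and upper parts determine each other.
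So at most $\min(|P|,|P'|)\leq(|P||P'|+1)/2$ members of the group satisfy \eqref{Mirror}.
There are at most $2^{a+b+1}$ groups, so at most $\eo(G)/2+2^{a+b}$ of our sequences satisfy \eqref{Mirror}.
\end{proof}

\section{Proof of Theorem \ref{Pair}}\label{Count}

We keep the graph $G$ of Section \ref{Build}, and first estimate its degrees.
Recall that $\theta=(1-a/b)(1-\ev{b/a})$.

\begin{lemma}\label{Degrees}
We have $\nu_2\leq(1-\theta)\ell+2(a+b)$ and $\nu_4=(\ell-\nu_2)/2$.
\end{lemma}
\begin{proof}
The second claim holds because the degrees sum to $2\ell$.

Call an integer $j$ {\it alternating} if $h(j+a)-h(j)$ and $h(j+b)-h(j)$ are both odd.
The first difference equals $1$ on $b-a$ residue classes modulo $b$, and equals $2$ on the others.
Write $b=ma+r$ with $0<r<a$.
The second difference equals $m+1$ on $a-r$ residue classes modulo $a$, and equals $m+2$ on the others.
It is thus odd on a fraction $1-r/a$ of the classes if $m$ is even, and on a fraction $r/a$ if $m$ is odd.
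In both cases the fraction is $1-\ev{b/a}$.
By the Chinese remainder theorem, exactly $\theta\ell$ of the integers $0,\ldots,\ell-1$ are alternating.

Let $j$ be alternating with $0\leq j<\ell-a-b$, and let $v=j+a+b$.
The edge $e_j$ meets $v$ exactly when it is long, while each of $e_{j+a}$ and $e_{j+b}$ meets $v$ exactly when it is short.
So either all three edges meet $v$ or none does.
The only other edge that can meet $v$ is $e_v$, and hence $\deg(v)\not=2$.
This accounts for at least $\theta\ell-(a+b)$ of the $\ell+a+b$ vertices, which proves the first claim.
\end{proof}

Lemma \ref{Degrees} gives $\nu_4\geq\theta\ell/2-a-b$.
Part \ref{Pair-explicit} of Theorem \ref{Pair} now follows from Proposition \ref{Nontrivial} and Lemma \ref{Patches} with $k=0$.

For part \ref{Pair-ice}, let $\delta=a/b+\ev{b/a}$.
Since $b/a$ is not an integer, $\ev{b/a}\geq 1/a$.
Therefore
\begin{equation}\label{Small}
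\frac{a+b}{\ell}\leq\frac{1}{a}+\frac{1}{b}\leq\delta.
\end{equation}
Also $1-\theta\leq\delta$, so Lemma \ref{Degrees} gives $\nu_2\leq 3\delta\ell$.

\begin{lemma}\label{Pack}
Let $n\geq 2$ and suppose that $\delta\leq 1/2$.
Then $G$ satisfies the hypothesis of Lemma \ref{Patches} for some $k$ with $kn^2\geq(1/2-17n^2\delta)\ell$.
\end{lemma}
\begin{proof}
The integers $s=(b+a)/2$ and $d=(b-a)/2$ are coprime.
So every integer has a unique expression
\[
r+2si+2dj\qquad\text{with } r\in\{0,1\},\quad 0\leq i<d,\quad j\in\Z.
\]
A {\it block} is a set of $n^2$ integers obtained by fixing $r$, $\floor{i/n}$, and $\floor{j/n}$, subject to $\floor{i/n}<\floor{d/n}$.
Distinct blocks are disjoint, and two members of a block differ by less than $n(2s+2d)=2nb$.
Call a block {\it good} if all its members are vertices of $G$ and none has degree $2$.

There are three kinds of vertices that lie in no good block.
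\begin{itemize}
\item Vertices that lie in no block occupy at most $2n$ residue classes modulo $b-a$.
Each class contains at most $(\ell+2b)/(b-a)\leq 4\ell/b$ vertices, since $2b\leq\ell$ and $a\leq b/2$.
By \eqref{Small}, there are at most $8n\delta\ell$ such vertices.
\item Vertices whose block is not contained in the vertex set are among the first $2nb$ or the last $2nb$ vertices.
By \eqref{Small}, there are at most $4n\delta\ell$ of them.
\item Vertices whose block contains a vertex of degree $2$ number at most $n^2\nu_2\leq 3n^2\delta\ell$.
\end{itemize}
Thus all but at most $15n^2\delta\ell$ vertices lie in good blocks.

A vertex $v$ of degree $4$ is adjacent to all of $v\pm 2s$ and $v\pm 2d$, so none of these has degree $0$.
It follows that if a good block contains one vertex of degree $4$, then all its vertices have degree $4$, and they carry an $n\times n$ grid with coordinates $i$ and $j$.
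If $k$ is the number of such blocks, then
\[
kn^2\geq\nu_4-15n^2\delta\ell\geq\frac{\ell-3\delta\ell}{2}-15n^2\delta\ell\geq\Bigl(\frac12-17n^2\delta\Bigr)\ell.\qedhere
\]
\end{proof}

Given $1<c<\Lambda$, choose $n\geq 2$ and $c_1$ with $c<c_1<2^{-1/n}\Lambda$.
Lemmas \ref{Patches} and \ref{Pack} show that
\[
\eo(G)\geq\bigl(2^{-1/n}\Lambda\bigr)^{2kn^2}\geq\bigl(2^{-1/n}\Lambda\bigr)^{(1-34n^2\delta)\ell}\geq c_1^\ell
\]
once $\delta$ is sufficiently small in terms of $c$.
Then $N_\ell\geq c_1^\ell/2-2^{\delta\ell}$ by Proposition \ref{Nontrivial} and \eqref{Small}.
Moreover, \eqref{Small} implies that $\ell\geq 1/\delta$.
So for sufficiently small $\delta$ we have both $2^\delta\leq c$ and $(c_1/c)^\ell>4$, and hence $N_\ell>c^\ell$.
This proves part \ref{Pair-ice}.\hfill\qedsymbol

\section{Typical lengths}\label{Sieve}

We now show that integers without a suitable pair of divisors are nearly as sparse as the primes.
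Theorem \ref{Main} follows at once from the next proposition and Theorem \ref{Pair}\ref{Pair-ice}, in which we may take $\delta_0\leq 1/2$.

\begin{proposition}
Let $0<\delta_0\leq 1/2$ and $\eta>0$.
Call a positive integer {\it exceptional} if it has no odd prime divisors $a<b$ with $a/b+\ev{b/a}\leq\delta_0$.
There are $O_{\delta_0,\eta}\bigl(X/(\log X)^{1-\eta}\bigr)$ exceptional integers $\ell\leq X$.
\end{proposition}
\begin{proof}
Let $K=4/\delta_0$, and fix a positive integer $r$ so large that $\gamma=(1-\delta_0/4)^r$ satisfies $4\gamma<\eta$.
Implied constants may depend on $\delta_0$ and $r$, and we take $X$ to be large.

For a prime $a>K$, call a residue class modulo $2a$ {\it useful} if it contains an odd integer of absolute value at most $\delta_0a/2$.
Useful classes are reduced, and there are at least $\delta_0a/2-1\geq\delta_0a/4$ of them.
So they make up at least a fraction $\delta_0/4$ of the $a-1$ reduced classes.
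If a prime $b\geq 2a/\delta_0$ lies in a useful class, then $a/b$ and $\ev{b/a}$ are both at most $\delta_0/2$, and so no multiple of $ab$ is exceptional.

Suppose first that $\ell\leq X$ has fewer than $r$ distinct prime factors in the interval $(K,X^{1/(2r)}]$.
Then it has at most $K+3r$ distinct prime factors in all.
By \ref{HR}, the number of such $\ell$ is within the claimed bound.

For any other exceptional $\ell\leq X$, let $a_1<\cdots<a_r$ be its $r$ smallest prime factors greater than $K$.
We fix these primes and count the possibilities for $\ell$.
Let $D=a_1\cdots a_r\leq\sqrt{X}$ and $q=2D$.
Any prime $b>q^2$ is coprime to $q$ and exceeds every $2a_i/\delta_0$.
If $b$ divides $\ell$, it must therefore avoid the useful classes modulo each $2a_i$.
By the Chinese remainder theorem, this confines $b$ to a set of at most $\gamma\varphi(q)$ reduced classes modulo $q$ that depends only on $a_1,\ldots,a_r$.
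By \ref{BT}, these classes contain at most $4\gamma x/\log x$ primes up to $x$ whenever $x\geq q^2$.
By partial summation, the reciprocals of their primes in $(q^2,X]$ sum to at most $4\gamma\log\log X+O(1)$.

Every other prime factor of $\ell$ is at most $K$, is one of the $a_i$, or lies in $(a_r,q^2]$.
Since $q^2\leq a_r^{2r+1}$, Mertens' estimate shows that the reciprocals of all such primes sum to $O(1)$.
We apply \ref{Mult} to the integer $\ell/D$, with $x=X/D\geq\sqrt{X}$, and find that there are
\[
O\bigl(D^{-1}X(\log X)^{4\gamma-1}\bigr)
\]
possibilities for $\ell$.
The sum of $1/D$ over all choices of $a_1,\ldots,a_r$ is $O((\log\log X)^r)$.
Since $4\gamma<\eta$, the result follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Products}]
If $\ell$ is coprime to $6$, then every divisor $m$ with $1<m<\ell$ satisfies $5\leq m\leq\ell/5$, so $m+\ell/m\leq\ell/5+5$.
Hence at most $\ell\,2^{\ell/5+5}$ sequences of length $\ell$ are decomposable.
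Since $2^{1/5}/1.24<0.927$, the first claim follows from Theorem \ref{Main}.

For each odd prime $a$, Dirichlet's theorem provides a prime $b>a^2$ with $b\equiv 1\pmod{2a}$.
Then $a/b+\ev{b/a}\leq 2/a$.
So for $\ell=ab$, Theorem \ref{Pair}\ref{Pair-ice} gives $N_\ell\geq\Lambda^{(1-o(1))\ell}$ as $a\to\infty$.
At most $2^{a+b+1}=2^{o(\ell)}$ sequences of this length are decomposable.
\end{proof}

\section{Prime power lengths}\label{Rigid}

In this section we prove Theorem \ref{Powers}.
The starting point is that $J_\ell$ has very few factors modulo $2$ at these lengths.
Bary-Soroker, Hokken, Kozma, and Poonen \cite{BHKP} used this fact to study the irreducibility of random binary sequences.
Reduction modulo $4$, which we also use, appears in a different way in \cite{Kogler}.

For a polynomial $F$ and a set $E\subseteq\Z$, let $F_E$ be the sum of the terms of $F$ whose exponents lie in $E$.

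\begin{lemma}\label{Rank}
Let $q$ be a positive integer and let $E\subseteq\Z$ satisfy $E+q=E$.
Let $B,T\in\F_2[z]$ with $B\not=0$, and suppose that $B_0=B/\gcd(B,T)$ divides $z^q-1$.
Then for each integer $L\geq 0$, the space
\[
V_L=\{F\in\F_2[z]: \deg F<qL,\ TF=BF_E\}
\]
has dimension at most $L(q-\deg B_0)$.
\end{lemma}
\begin{proof}
Every $F\in V_L$ is divisible by $B_0$, and hence so is its remainder modulo $z^q-1$.
These remainders therefore lie in a space of dimension $q-\deg B_0$.
If the remainder is zero, write $F=(z^q-1)F'$.
Then $F_E=(z^q-1)F'_E$ by the periodicity of $E$, and so $F'\in V_{L-1}$.
Thus $\dim V_L\leq\dim V_{L-1}+q-\deg B_0$ for $L\geq 1$, while $V_0=\{0\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Powers}]
Since $2$ is a primitive root modulo $p^2$, it is one modulo every power of $p$.
So the factors in $J_\ell=\Phi_p\Phi_{p^2}\cdots\Phi_{p^k}$ are irreducible modulo $2$, and each is its own reverse.

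Let $f$ be an equivocal sequence of length $\ell$.
By Lemma \ref{Factor}, we can write $f=AB$ so that $g=AB^*$ is a binary sequence, with $A^*\not=\pm A$ and $B^*\not=\pm B$.
Interchanging $A$ and $B$ replaces $g$ by $g^*$, so we may assume that $\Phi_{p^k}$ divides $A$ modulo $2$.
Then $B$ divides $J_{\ell/p}$ modulo $2$, and so $\deg B<\ell/p$.
We also have $A^*\equiv A$ and $B^*\equiv B\pmod 2$.

Let $S=(B+B^*)/2$ and $T=(B-B^*)/2$, which lie in $\Z[z]$.
Let $E_0$ be the set of positions where $f$ and $g$ differ, and let $w=\sum_{j\in E_0}z^j$.
Then $f_{E_0}=(f-g)/2=AT$, so
\begin{equation}\label{Linear}
Tf=Bf_{E_0}.
\end{equation}
Modulo $2$ this says that $TJ_\ell\equiv Bw$.
In particular, $B$ and $T$ modulo $2$ determine $E_0$.

Write $T/B=T_0/B_0$ in lowest terms over $\F_2$, and note that $\deg T_0\leq\deg B_0$.
If $B_0=1$, then $w$ is $0$ or $J_\ell$, and $g=\pm f$, which is false.
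So there is a largest power $q>1$ of $p$ such that $\Phi_q$ divides $B_0$.
Then $B_0$ divides $J_q$, and $q-\deg B_0\leq q/p$.
Over $\F_2$ we have
\[
w=(T_0J_q/B_0)\,J_{\ell/q}(z^q),
\]
and the first factor has degree less than $q$.
Hence $E_0=E\cap\{0,\ldots,\ell-1\}$ for a set $E$ with $E+q=E$.
Lemma \ref{Rank}, applied to the reductions of $B$ and $T$, now gives
\begin{equation}\label{Dimension}
\dim V_L\leq Lq/p\qquad\text{for all } L\geq 0.
\end{equation}

Suppose that another equivocal sequence $f'$ gives rise to the same $B$ and $T$ modulo $4$.
Then it has the same set $E_0$.
Subtracting the two instances of \eqref{Linear} modulo $4$ shows that $(f-f')/2$ reduces to an element of $V_{\ell/q}$.
This element records where $f$ and $f'$ differ, so by \eqref{Dimension} there are at most $2^{\ell/p}$ possibilities for $f'$, including $f$ itself.
If $\deg B=n-1$, then $S$ is determined by its first $\lceil n/2\rceil$ coefficients and $T$ by its first $\floor{n/2}$.
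As $B=S+T$, the number of possible pairs $(B,T)$ modulo $4$ is at most $\sum_{n=1}^{\ell/p}4^n\leq 2\cdot 4^{\ell/p}$.
This proves that $N_\ell\leq 2^{3\ell/p+1}$.

Now let $k=2$.
Since $B$ is not constant, $B\equiv\Phi_p$ and $A\equiv\Phi_{p^2}\pmod 2$.
So $\deg B=p-1$, $q=p$, and $A$ is irreducible over $\Q$.
Consider the map $\psi(F)=TF-BF_E$ on $\Q[z]$, which commutes with multiplication by $z^p$.
By \eqref{Linear}, $\psi(f)=0$.
Also $(g^*-f^*)/2=A^*T\equiv AT\pmod 2$, so the binary sequences $g^*$ and $f^*$ differ exactly on $E_0$.
Thus $(g^*)_E=A^*T$, and since $g^*=A^*B$, we have $\psi(g^*)=0$.

The nullity of an integer matrix over $\Q$ is at most its nullity over $\F_2$.
So by \eqref{Dimension} with $L=2p$, the polynomials of degree less than $2p^2$ in the kernel of $\psi$ form a space of dimension at most $2p$.
This space contains the $2p+2$ polynomials $z^{pj}f$ and $z^{pj}g^*$ with $0\leq j\leq p$, which are therefore linearly dependent.
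Dividing a dependence relation by $B$ gives
\[
\alpha(z^p)A=\beta(z^p)A^*
\]
for some nonzero polynomials $\alpha$ and $\beta$ over $\Q$, which we may take to be coprime.
They have the same degree, and it is positive because $A^*\not=\pm A$.
The polynomials $\alpha(z^p)$ and $\beta(z^p)$ are also coprime, so $\beta(z^p)$ divides $A$.
As $A$ is irreducible, it follows that $A=C(z^p)$ for some $C\in\Z[z]$ of degree $p-1$.
The terms of $f=C(z^p)B(z)$ are the products of a coefficient of $C$ with a coefficient of $B$.
Hence $C$ and $B$ are binary sequences of length $p$, and $f$ is decomposable, with $C^*\not=\pm C$ and $B^*\not=\pm B$.

Conversely, for any such $C$ and $B$, the sequence $C(z^p)B(z)$ is nontrivially equicorrelational to $C(z^p)B^*(z)$.
Since $p$ is odd, no binary sequence of length $p$ is the negative of its reverse, and $2^{(p+1)/2}$ of them equal their reverse.
The product determines $(C,B)$ up to simultaneous negation, and the formula for $N_{p^2}$ follows.
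\end{proof}

\end{document}
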